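\documentclass[10pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.0cm,right=3.0cm,top=2.2cm,bottom=2.2cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact conditions for the existence and uniqueness\\
of a power price equilibrium}
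\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the term structure model of Troha and Hauser, in which
mean-variance producers with capacity and ramping constraints trade
forward contracts with consumers who serve an inelastic demand. For
this static model we replace the known sufficient conditions by
necessary and sufficient ones, without assuming strict feasibility or
a nonsingular covariance matrix. An equilibrium exists if and only if
the demand can be produced and there is no arbitrage. Its price is
unique if and only if a directed graph of profit-neutral changes in
production is strongly connected. This yields an arithmetic condition
on the demand and the plant limits that rules out multiple prices for
all fuel prices and risk preferences. We then let the players adapt
to a random demand, keeping the risk term independent of the
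equilibrium price. If each demand is known at delivery and has no
atoms given the information at the previous delivery, then there is
at most one equilibrium price process, whatever the plants. If in
addition the risk term is coercive and every plant has its own fuel,
then an equilibrium exists for all fuel prices if and only if the
market has relatively complete recourse.
\end{abstract}

{\footnotesize\noindent\textbf{Key words.} electricity, competitive
equilibrium, term structure, ramping constraints, mean-variance,
stochastic programming.}

\section{Introduction}

When demand is inelastic, the price of electricity has to be fixed by
the supply side alone. Ramping constraints make this delicate, since
they tie the delivery periods together and may leave a period without
any marginal plant. Three lines of work bear on the question of when
a price is nevertheless determined: equilibrium models of the forward
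market, the study of multiple prices in deterministic markets, and
duality in stochastic programming.

The first line goes back to the two-stage mean-variance model of
\cite{BL}. Troha and Hauser \cite{TH} formulated a model with many
players and trading times, in which individual plants have capacity
and ramping constraints and the covariance of prices is exogenous.
They obtain an equilibrium under a strict feasibility assumption. For
a nonsingular covariance matrix they derive uniqueness from the
strict monotonicity of the excess demand, under the condition that
every delivery period has a plant whose optimal production is
strictly feasible. They also explain why their argument gives no
uniqueness for mean maximization. The model was later cast as a
quadratic program in \cite{TH2} and extended to startup costs in
\cite{TH3}.

In the second line, prices are viewed as Lagrange multipliers.
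General criteria for the uniqueness of the full multiplier vector are
given in \cite{Kyp,Wac}. Uniqueness of the price is a weaker
property, because the multipliers of the plant constraints may vary
while the price does not. The selection of a price among several is
discussed in \cite{Feng}. Conditions for uniqueness in markets with
transmission networks and with storage appear in \cite{KSS} and
\cite{Gru}, and the effect of ramping constraints on market outcomes
is studied in \cite{LC}.

The third line applies when demand is random. Rockafellar and Wets
\cite{RW2} showed that strict feasibility and relatively complete
recourse lead to integrable multipliers; see \cite{PP} for a more
general treatment. Without the recourse condition, multipliers may be
singular \cite{RW1}. As for uniqueness, it is classical that the
expected cost of a two-stage linear program with fixed recourse is
differentiable when the right-hand side has a density \cite{SDR}, and
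sensitivity formulas that hold for almost all parameters of a
multistage program are derived in \cite{TW}. In a power market,
however, only the demand rows are random, while capacities and
ramping limits are fixed.

Our first aim is to settle existence and uniqueness in the model of
\cite{TH}, which we call static. An equilibrium exists exactly when
the demand can be produced and there is no arbitrage
(Theorem~\ref{thm:exist}). The equilibrium prices then form a
polyhedron, whose dimension is one less than the number of strongly
connected components of an explicit graph
(Theorem~\ref{thm:graph}). The condition of \cite{TH} makes this
graph contain one particular spanning path. Both theorems allow
singular covariances and mean maximization. We also give a sufficient
condition for uniqueness that can be checked without computing an
equilibrium. For integer plant limits and demands of at least four
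units, it is the weakest possible condition on the demand alone
(Theorem~\ref{thm:arith}).

Our second aim is to remove the assumption that the players know the
future demand and never revise their plans. We allow adapted
strategies on an arbitrary probability space. As in \cite{TH}, the
risk term does not depend on the equilibrium price. This restriction
matters, since risk aversion towards endogenous prices can by itself
create multiple equilibria \cite{GLP}. Suppose that newly announced
demands satisfy no linear equation with a predictable right-hand
side, except on a null set. We show that every contract for such a
demand, traded no later than its announcement, has at most one
equilibrium price. No condition on the plants is needed, and there is
no exceptional set of parameters (Theorem~\ref{thm:random}). The same
argument gives a converse to the Rockafellar--Wets condition: for
such a demand, coercive risk and distinct fuels, relatively complete
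recourse is necessary as well as sufficient for an equilibrium to
exist at all fuel prices (Theorem~\ref{thm:converse}).

Several of our tools are standard. The passage between equilibria and
a planning problem is the usual welfare argument. Representing
intervals of periods by arcs goes back to \cite{VW}, and our
arithmetic condition is analogous to the partial sum test for
degeneracy in transportation problems \cite{Dan}. Prices are
constructed from Hoffman's error bound \cite{Hof} by an exact penalty
argument.

Section~\ref{sec:model} describes the market.
Section~\ref{sec:analysis} treats existence, then uniqueness in the
static market, and finally random demand.
Section~\ref{sec:conclusions} concludes.

\section{Problem description}\label{sec:model}

The market has finite nonempty sets $P$ of producers, $C$ of
consumers, $L$ of fuels and $R$ of plants. Power is delivered at
times $0<T_1<\dots<T_n$, and $J=\{1,\dots,n\}$. Contracts for period
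$j$ are traded at the times in a finite set $I_j\subset[0,T_j]$ that
contains $T_j$. The contract traded at $T_j$ is called the spot
contract. All prices are discounted to time $0$ and may have either
sign.

The information on which decisions may be based is a filtration
$(\cF_t)$ on a probability space $(\Omega,\cF,\PP)$, with $\cF_0$
trivial. We write $\E_t=\E[\,\cdot\mid\cF_t]$. The date of a trade or
a price is its trading time, and the date of an output is its
delivery time. A random vector is \emph{adapted} if each coordinate
with date $t$ belongs to $L^2(\cF_t)$. Adapted vectors of a given
type form a Hilbert space with $\ip{x}{y}=\E[x^\top y]$ and norm
$\|\cdot\|$. Relations between random variables hold almost surely.

The exogenous data include adapted fuel prices $G=(G_l(t,T_j))$ and
emission prices $G_{em}=(G_{em}(t,T_j))$. The demand $D_j$ of period
$j$ is announced at a deterministic time $\tau_j\in[0,T_j]$, by which
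we mean that $D_j\in L^2(\cF_{\tau_j})$. The unknown is the adapted
vector of power prices $\Pi=(\Pi(t,T_j))$.

\subsection{Producer}

Producer $p$ owns a set of plants $R_p$, and these sets partition
$R$. Plant $r$ uses $\alpha_r>0$ units of fuel $l(r)$ and
$\beta_r\ge0$ emission certificates per unit of output. Its outputs
$W_{r,j}$ obey the capacity and ramping constraints
\begin{equation}\label{eq:plant}
0\le W_{r,j}\le\overline W_r\quad(j\in J),\qquad
-\Delta_r^-\le W_{r,j+1}-W_{r,j}\le\Delta_r^+\quad(1\le j<n).
\end{equation}
We call the nonnegative constants $\overline W_r,\Delta_r^\pm$ the
\emph{plant limits}. Let $\cW\subset\R^{R\times J}$ be the polytope
defined by \eqref{eq:plant}. A \emph{plan} is an adapted vector $W$
with values in $\cW$. Its total output is
$(\Sigma W)_j=\sum_rW_{r,j}$.

The producer chooses the outputs of its plants and adapted purchases
$x_p=(V_p,F_p,O_p)$ of power, fuel and emission contracts, such that
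\begin{equation}\label{eq:balance}
\begin{aligned}
\sum_{t\in I_j}V_p(t,T_j)&=-\sum_{r\in R_p}W_{r,j} &&(j\in J),\\
\sum_{t\in I_j}F_{p,l}(t,T_j)&=\sum_{r\in R_p,\ l(r)=l}\alpha_rW_{r,j}
 &&(j\in J,\ l\in L),\\
\sum_{j\in J}\sum_{t\in I_j}O_p(t,T_j)&=
 \sum_{j\in J}\sum_{r\in R_p}\beta_rW_{r,j}.
\end{aligned}
\end{equation}
Let $S_p$ be the set of decisions $v_p=(x_p,(W_r)_{r\in R_p})$
satisfying \eqref{eq:plant} and \eqref{eq:balance}. The utility is
\[
\Psi_p(v_p,\Pi)=-\ip{\Pi}{V_p}-f_p(x_p),\qquad
f_p(x_p)=\ip{G}{F_p}+\ip{G_{em}}{O_p}+\tfrac12\ip{x_p}{Q_px_p}.
\]
The market has \emph{distinct fuels} if $r\mapsto l(r)$ is injective.

\subsection{Consumer}

Consumer $c$ serves a share $\mu_c\ge0$ of the demand, where
$\sum_c\mu_c=1$. Its feasible set $S_c$ consists of the adapted
purchases $v_c=x_c=V_c$ with
\begin{equation}\label{eq:consumer}
\sum_{t\in I_j}V_c(t,T_j)=\mu_cD_j\qquad(j\in J).
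\end{equation}
Its utility is $\Psi_c(v_c,\Pi)=-\ip{\Pi}{V_c}-f_c(x_c)$, where
$f_c(x_c)=\frac12\ip{x_c}{Q_cx_c}$.

\subsection{The risk term and the static market}

For each player $k\in P\cup C$, the operator $Q_k$ is bounded,
self-adjoint and positive semidefinite on the space of adapted
purchases. These operators are part of the data and are kept fixed
when prices vary. The market is \emph{coercive} if
$\ip{x}{Q_kx}\ge\kappa\|x\|^2$ for some $\kappa>0$ and all $k$ and
$x$.

The main example is the following. Each contract is settled at its
price plus a noise term. Given $\cF_{T_n}$, the noise has mean zero
and a fixed covariance matrix, and $Q_k$ is the relevant block of
this matrix multiplied by a risk aversion $\lambda_k\ge0$. Then
$\Psi_k$ is the expected profit less $\lambda_k/2$ times its expected
conditional variance. The randomness of $\Pi$ itself is not
penalized. One may also read $\Pi$ as a price for state-contingent
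delivery that is paid in advance, as in \cite{Hub}.

The market is \emph{static} if all $\cF_t$ are trivial and all
$\tau_j=0$. The example above is then the model of \cite{TH}, with
$\Pi$ in the role of the expected price vector. The assumptions made
there on covariances and risk aversions say that the market is
coercive. The auxiliary bounds on volumes and prices used in
\cite{TH} are discussed in Remark~\ref{rem:nash}.

\section{Analysis of the model}\label{sec:analysis}

Put $S=\prod_kS_k$, $f(v)=\sum_kf_k(x_k)$ and $Z(v)=\sum_kV_k$. Let
$S^0=\{v\in S:Z(v)=0\}$, and let $\cA$ be the set of plans with
$\Sigma W=D$. If $v\in S$ has plan $W$, then
\begin{equation}\label{eq:sumZ}
\sum_{t\in I_j}Z(v)(t,T_j)=D_j-(\Sigma W)_j .
\end{equation}
Hence the plan of any $v\in S^0$ lies in $\cA$. Conversely, each
$W\in\cA$ is the plan of an element $v^W\in S^0$ in which only spot
contracts are traded.

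\begin{definition}
A pair $(v,\Pi)$ is a \emph{competitive equilibrium} (CE) if
$v\in S^0$ and each $v_k$ maximizes $\Psi_k(\cdot,\Pi)$ over $S_k$.
We then call $\Pi$ an \emph{equilibrium price}.
\end{definition}

Since $S$ is a product, this says that $v\in S^0$ minimizes the
convex function
\[
\cL(\cdot,\Pi)=f+\ip{\Pi}{Z(\cdot)}=-\sum_k\Psi_k(\cdot,\Pi)
\]
over $S$. We write $\cD$ for the derivative with respect to the
decisions.

\begin{lemma}\label{lem:welfare}
If $(v,\Pi)$ is a CE, then $v$ minimizes $f$ over $S^0$, and
$(v',\Pi)$ is a CE for every other minimizer $v'$. In a coercive
market all CE have the same purchases.
\end{lemma}

\begin{proof}
On $S^0$ we have $\cL(\cdot,\Pi)=f$, which gives the first two
claims. In a coercive market $f$ is strictly convex in the purchases.
\end{proof}

\begin{remark}\label{rem:nash}
In \cite{TH} the volumes are bounded, and a market agent chooses
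$\Pi$ in a box so as to maximize $\ip{\Pi}{Z(v)}$. The Nash
equilibria of that game are the saddle points of $\cL$ on the bounded
sets. Suppose the bounds are so large that some CE $(v^*,\Pi^*)$
satisfies them strictly. If $(v,\Pi)$ is a saddle point, then so are
$(v,\Pi^*)$ and $(v^*,\Pi)$. The first gives $Z(v)=0$. The second and
convexity show that the volume bounds do not change the minimum of
$\cL(\cdot,\Pi)$. Thus the Nash equilibria are exactly the CE that
respect the bounds.
\end{remark}

We next separate trading from production. A \emph{retiming} for a
player is an adapted change of purchases that leaves the left-hand
sides of \eqref{eq:balance}, or of \eqref{eq:consumer}, unchanged.
For an adapted change of outputs $z=(z_{r,j})$, let $\iota z$ be the
change of decisions in which outputs change by $z$ and the owners
restore \eqref{eq:balance} on the spot markets. That is, for each $r$
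and $j$ the owner of $r$ sells $z_{r,j}$ units of power and buys
$\alpha_rz_{r,j}$ units of fuel and $\beta_rz_{r,j}$ certificates at
$T_j$. If $v,v'\in S$ have plans $W,W'$, then $v'-v-\iota(W'-W)$
consists of one retiming for each player.

\begin{definition}
A pair $(v,\Pi)$ with $v\in S^0$ is a \emph{trading equilibrium} if
no player gains from a retiming, or equivalently if $\cD\cL(v,\Pi)$
vanishes on retimings. Its \emph{marginal profit} is the adapted
vector $\sigma=(\sigma_{r,j})$ with
$\ip{\sigma}{z}=-\cD\cL(v,\Pi)[\iota z]$ for all adapted $z$.
\end{definition}

Every CE is a trading equilibrium. We say that an adapted vector
$\zeta$ \emph{supports} a plan $W$ if $\ip{\zeta}{W'-W}\le0$ for all
plans $W'$. A \emph{shift} is a vector $\delta=(\delta_j)$ with
$\delta_j\in L^2(\cF_{T_j})$. For a shift we set
\[
\Pi^\delta(t,T_j)=\Pi(t,T_j)+\E_t\delta_j,\qquad
(\sigma+\delta)_{r,j}=\sigma_{r,j}+\delta_j .
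\]
The map $\delta\mapsto\Pi^\delta$ is injective, as one sees from the
spot prices.

\begin{lemma}\label{lem:shift}
Let $(v,\Pi)$ be a trading equilibrium with plan $W$ and marginal
profit $\sigma$.
\begin{enumerate}
\item The pair $(v,\Pi')$ is a CE if and only if $\Pi'=\Pi^\delta$
for a shift $\delta$ such that $\sigma+\delta$ supports $W$.
\item If $\ip{\sigma}{W'-W}\le0$ for all $W'\in\cA$, then $v$
minimizes $f$ over $S^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $(v,\Pi')$ is a CE, then $\Pi'-\Pi$ is orthogonal to the retimings
of any consumer. Buying $\xi\in L^2(\cF_t)$ units at time $t$ and
selling them at $T_j$ is such a retiming. Hence $\Pi'=\Pi^\delta$
with $\delta_j=(\Pi'-\Pi)(T_j,T_j)$.

Now let $\delta$ be any shift and let $v'\in S$ have plan $W'$. By
\eqref{eq:sumZ},
$\ip{\Pi^\delta-\Pi}{Z(v')}=\ip{\delta}{\Sigma W-\Sigma W'}$.
Splitting $v'-v$ into $\iota(W'-W)$ and retimings, we obtain
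\[
\cD\cL(v,\Pi^\delta)[v'-v]=-\ip{\sigma+\delta}{W'-W}.
\]
Every plan occurs in some $v'\in S$, so point 1 follows from
convexity. Point 2 is the case $\delta=0$, $v'\in S^0$.
\end{proof}

\subsection{Existence of Solution}

Let $0=s_0<s_1<\dots<s_m=T_n$ list the distinct times among $0$, the
$T_j$ and the $\tau_j$. Let $\cA_t$ be the set of plans with
$(\Sigma W)_j=D_j$ whenever $\tau_j\le t$. Note that $\E_tW$ is a
plan whenever $W$ is, because $\cW$ is convex.

\begin{definition}
The market has \emph{relatively complete recourse} if
$\cA\ne\emptyset$ and, for each $t\in\{s_0,\dots,s_m\}$, every plan
in $\cA_t$ agrees with some plan in $\cA$ in all periods with
$T_j\le t$.
\end{definition}

In a static market this means only that $\cA\ne\emptyset$.

We use Hoffman's bound \cite{Hof}: for each matrix $B$ there is a
constant $H$ such that, whenever $\{w:Bw\le b\}$ is nonempty, its
distance from any point $w'$ is at most $H|(Bw'-b)^+|$. In
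particular, polytopes of this form depend continuously on $b$ in the
Hausdorff distance. The nearest points chosen below are therefore
continuous, and hence measurable, functions of the data that define
them.

\begin{lemma}\label{lem:error}
Under relatively complete recourse there is a constant $\gamma$ such
that for every plan $W$ some $\hat W\in\cA$ satisfies
$\|\hat W-W\|\le\gamma\|\Sigma W-D\|$.
\end{lemma}

\begin{proof}
Put $e=\Sigma W-D$. We construct $\cF_{s_i}$-measurable plans
$W^i\in\cA_{s_i}$ for $i=0,\dots,m$. Consider the random polytope of
all $w\in\cW$ with
\[
(\Sigma w)_j=D_j\quad(\tau_j\le s_i),\qquad
w_{r,j}=W^{i-1}_{r,j}\quad(r\in R,\ T_j<s_i).
\]
For $i=0$ the second group of conditions is absent, and the polytope
is nonempty because $\cA\neq\emptyset$. For $i\ge1$ it is nonempty by
the recourse condition applied to $W^{i-1}$. Let $W^i$ be its point
nearest to $\E_{s_i}W$. Then $W^i$ is $\cF_{s_i}$-measurable and its
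earlier coordinates are those of $W^{i-1}$, so $W^i\in\cA_{s_i}$.

The point $\E_{s_i}W$ lies in $\cW$. Its residuals in the two groups
of equations are $\E_{s_i}e_j$ and $(\E_{s_{i-1}}W-W^{i-1})_{r,j}$.
Hoffman's bound gives
\[
\|W^i-\E_{s_i}W\|\le H\bigl(\|e\|+\|W^{i-1}-\E_{s_{i-1}}W\|\bigr),
\]
with a deterministic $H$ and without the last term if $i=0$. Since
$\E_{s_m}W=W$, we may take $\hat W=W^m$.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $\cB$ be a convex set of plans, and suppose that for some
$\gamma$ each $W\in\cB$ is within distance $\gamma\|\Sigma W-D\|$ of
a plan in $\cB\cap\cA$. Let $S(\cB)$ consist of the $v\in S$ with
plan in $\cB$. If $v^*$ minimizes $f$ over $S(\cB)\cap S^0$, then
$v^*$ minimizes $\cL(\cdot,\Pi)$ over $S(\cB)$ for some adapted
$\Pi$.
\end{lemma}

\begin{proof}
Let $v\in S(\cB)$ have plan $W$, and take $\hat W\in\cB\cap\cA$ as in
the hypothesis. By \eqref{eq:sumZ}, the vector
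$Z(v+\iota(\hat W-W))$ is a retiming for a consumer. Subtracting it
from the purchases of one consumer in $v+\iota(\hat W-W)$ gives
$\hat v\in S(\cB)\cap S^0$. Again by \eqref{eq:sumZ},
$\|\hat v-v\|\le\gamma_1\|Z(v)\|$, with $\gamma_1$ independent of
$v$. Since $\cD f(v^*)[\hat v-v^*]\ge0$, there is $\gamma_2\ge0$ with
\[
\cD f(v^*)[v-v^*]\ge-\gamma_2\|Z(v)\|\qquad(v\in S(\cB)).
\]
Thus the convex set $\{(Z(v),\cD f(v^*)[v-v^*]):v\in S(\cB)\}$, which
contains the origin, misses the open convex cone
$\{(y,\theta):\theta<-\gamma_2\|y\|\}$. Some continuous linear
functional is nonnegative on the set and negative on the cone. As the
cone contains $(0,-1)$, we can scale the functional to the form
$\ip{\Pi}{y}+\theta$. Then $\cD\cL(v^*,\Pi)[v-v^*]\ge0$ on $S(\cB)$.
\end{proof}

In a static market, let $N$ be the space of families $d=(d_k)$ of
retimings with $Z(d)=0$. Let $N_0$ be the subspace on which
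$Q_kd_k=0$ for all $k$. An \emph{arbitrage} is a $d\in N_0$ with
$f(d)<0$, that is, a riskless set of trades that lowers the total
cost of fuel and certificates. A coercive market has $N_0=\{0\}$ and
hence no arbitrage.

\begin{theorem}\label{thm:exist}
\leavevmode
\begin{enumerate}
\item A coercive market with relatively complete recourse has a CE.
\item A static market has a CE if and only if $\cA\ne\emptyset$ and
there is no arbitrage.
\end{enumerate}
\end{theorem}

\begin{proof}
Under relatively complete recourse, Lemma~\ref{lem:error} lets us
apply Lemma~\ref{lem:mult} to the set of all plans. Together with
Lemma~\ref{lem:welfare}, this shows that a CE exists exactly when $f$
attains its minimum on $S^0$.

In a coercive market, $f$ is continuous and convex and has bounded
sublevel sets on the nonempty closed convex set $S^0$. The minimum is
attained by weak compactness.

In a static market, $\cA\neq\emptyset$ is clearly necessary, so
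assume it. Then $S^0=\{v^W:W\in\cA\}+N$, and the first summand is
compact. The function $f$ is linear on $N_0$, and $f(v+d)=f(v)+f(d)$
for $d\in N_0$. An arbitrage therefore makes $f$ unbounded below. If
there is none, $f$ is invariant under translations by $N_0$. Its
quadratic part is positive definite on the orthogonal complement of
$N_0$ in $N$, so the minimum is attained.
\end{proof}

The next lemma is the source of all our counterexamples.

\begin{lemma}\label{lem:realize}
Consider a coercive market with distinct fuels. For any $W\in\cA$ and
any adapted $\sigma$, there are fuel prices for which a trading
equilibrium has plan $W$ and marginal profit $\sigma$.
\end{lemma}

\begin{proof}
Start from arbitrary fuel prices. By coercivity, $f$ has a minimizer
$v$ on $S(\{W\})\cap S^0$. Lemma~\ref{lem:mult} with $\cB=\{W\}$
gives a trading equilibrium $(v,\Pi)$. Let $\sigma^0$ be its marginal
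profit. Add $\E_t[\sigma^0_{r,j}-\sigma_{r,j}]/\alpha_r$ to each
price $G_{l(r)}(t,T_j)$. By the tower property this does not change
the expected cost of any retiming, and it changes the marginal profit
to $\sigma$.
\end{proof}

\subsection{Uniqueness of Solution}

In this subsection the market is static. Fix a CE with plan $W$ and
marginal profit $\sigma$. Let $\cT_r\subset\R^n$ be the cone of
directions $z$ such that $W_r+\epsilon z$ satisfies \eqref{eq:plant}
for small $\epsilon>0$. For distinct $a,b\in\{0,\dots,n\}$ put
\[
\chi_{ab}=1_{\{1,\dots,b\}}-1_{\{1,\dots,a\}}\in\R^n .
\]
If $a<b$, then $\chi_{ab}$ raises the output in periods
$a+1,\dots,b$, and $\chi_{ba}=-\chi_{ab}$ lowers it.

\begin{definition}
For each plant $r$ and each $\chi_{ab}\in\cT_r$, draw an arc $a\to b$
of length $-\sigma_r^\top\chi_{ab}$. The \emph{neutral graph} has the
nodes $0,\dots,n$ and the arcs of length zero.
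\end{definition}

All lengths are nonnegative, because $\sigma$ supports $W$ by
Lemma~\ref{lem:shift}. In particular,
\begin{equation}\label{eq:twoway}
\pm\chi_{ab}\in\cT_r\quad\Longrightarrow\quad
\text{both $a\to b$ and $b\to a$ are neutral}.
\end{equation}

\begin{lemma}\label{lem:cone}
The cone $\cT_r$ is generated by the vectors $\chi_{ab}$ that it
contains.
\end{lemma}

\begin{proof}
The cone is defined by sign conditions on some entries $z_j$ and some
differences $z_{j+1}-z_j$. Let $z\in\cT_r$ and $\theta>0$, and let
$\{a+1,\dots,b\}$ be a maximal interval on which $z_j>\theta$. Every
nonzero entry or difference of $\chi_{ab}$ has the same strict sign
as the corresponding one of $z$. Hence $\chi_{ab}\in\cT_r$. In the
same way, $\chi_{ba}\in\cT_r$ for a maximal interval on which
$z_j<-\theta$. The identity
$z=\int_0^\infty(1_{\{z>\theta\}}-1_{\{z<-\theta\}})\,d\theta$
expresses $z$ as a nonnegative combination of these vectors.
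\end{proof}

\begin{theorem}\label{thm:graph}
Let $(v,\Pi)$ be any CE of a static market, and let its neutral graph
have $\nu$ strongly connected components. Then the set of all
equilibrium prices is a polyhedron of dimension $\nu-1$. In
particular, the equilibrium price is unique if and only if the
neutral graph is strongly connected.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:welfare} and~\ref{lem:shift}, the equilibrium
prices are the $\Pi^\delta$ for which $(\sigma_r+\delta)^\top z\le0$
for all $r$ and all $z\in\cT_r$. Put $y_0=0$ and
$y_a=\delta_1+\dots+\delta_a$, so that
$\delta^\top\chi_{ab}=y_b-y_a$. By Lemma~\ref{lem:cone} the condition
becomes
\begin{equation}\label{eq:potential}
y_b-y_a\le\ell\quad\text{for every arc $a\to b$ of length $\ell$}.
\end{equation}
The affine map $y\mapsto\Pi^\delta$ is injective, so it remains to
find the dimension of this polyhedron.

A solution $y$ does not increase along neutral arcs, and is therefore
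constant on each component. The vectors that are constant on
components and have $y_0=0$ form a space $Y$ of dimension $\nu-1$.
They all satisfy \eqref{eq:potential} for arcs inside a component.
Order the components so that every neutral arc between two of them
points forward, and choose $y\in Y$ strictly decreasing in this
order. A small positive multiple of $y$ satisfies
\eqref{eq:potential} strictly for all arcs between different
components. The polyhedron thus has an interior point in $Y$.
\end{proof}

If each period $j$ has a plant with no active constraint involving
that period, then \eqref{eq:twoway} joins $j-1$ and $j$ in both
directions. This recovers the sufficient condition of \cite{TH}, and
shows that it is needed at one equilibrium only. The condition can
fail in every period while the price is unique.

\begin{example}
Take $n=3$ and three plants with capacity $3$, ramping limits $1$ and
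outputs
\[
(\tfrac32,\tfrac12,0),\qquad(0,\tfrac12,\tfrac32),\qquad
(\tfrac12,\tfrac32,\tfrac12).
\]
By Lemmas~\ref{lem:realize} and~\ref{lem:shift}, this is an
equilibrium plan of a suitable market with $D=(2,\frac52,2)$. Every
output occurs in an active constraint. Nevertheless,
\eqref{eq:twoway} joins the pairs $\{0,2\}$, $\{1,3\}$ and $\{0,3\}$,
so the price is unique.
\end{example}

We now give a condition that does not refer to an equilibrium. For
$U\subset\{0,\dots,n\}$ and $z\in\R^n$, put $z_0=z_{n+1}=0$ and
\[
\Lambda_U(z)=\sum_{a\in U}(z_{a+1}-z_a).
\]

\begin{theorem}\label{thm:arith}
\leavevmode
\begin{enumerate}
\item Let the plant limits of a static market lie in an additive
subgroup $\Gamma$ of $\R$. If $\Lambda_U(D)\notin\Gamma$ for every
nonempty proper subset $U$ of $\{0,\dots,n\}$, then there is at most
one equilibrium price, whatever $G$, $G_{em}$ and the $Q_k$.
\item Let $D_j\ge4$ for all $j$, and let $\Lambda_U(D)\in\mathbb Z$
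for some nonempty proper $U$. Then some coercive static market with
demand $D$ and integer plant limits has more than one equilibrium
price.
\end{enumerate}
\end{theorem}

\begin{proof}
For point 1, suppose that the price is not unique. By
Theorem~\ref{thm:graph}, the neutral graph of a CE has a component
$U$ that is a proper subset. For each plant $r$, cut $J$ between any
two consecutive periods that are not linked by an active ramping
constraint. On each resulting interval $\{a+1,\dots,b\}$ the outputs
are congruent modulo $\Gamma$. If one of them equals $0$ or
$\overline W_r$, they all lie in $\Gamma$. Otherwise
$\pm\chi_{ab}\in\cT_r$, so $a$ and $b$ lie in the same component, and
\[
\Lambda_U(\chi_{ab})=1_U(a)-1_U(b)=0 .
\]
Thus $W_r$ is the sum of a vector in $\Gamma^n$ and a vector
annihilated by $\Lambda_U$. Summing over $r$ gives
$\Lambda_U(D)\in\Gamma$, a contradiction.

For point 2, take a plant with capacity $2$ and ramping limits $1$.
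We construct outputs $w_j$ with
\[
w_j\equiv\sum_{a\in U,\ a<j}(D_{a+1}-D_a)\pmod 1 .
\]
Choose $w_1\in[0,1)$ with the required residue. For $1\le a<n$ with
$a\notin U$, put $w_{a+1}=w_a\pm1$, choosing the sign so as to stay
in $[0,2]$. For $a\in U$, choose $w_{a+1}$ with the required residue
in $[0,1)$ if $w_a\le1$, and in $(1,2]$ otherwise. Construct outputs
$w'$ for a second such plant from the complement $U^c$, noting that
$\Lambda_{U^c}(D)=-\Lambda_U(D)$. Then $D_j-w_j-w'_j$ is a
nonnegative integer. Supply it by plants with capacity $1$ and
ramping limits $2$, each producing $0$ or $1$ in every period.

Give the plants distinct fuels and take any coercive $Q_k$. Let
$\sigma_r$ be the sum of the outward normals of the active
constraints of plant $r$. Then $\sigma$ supports the plan, so
Lemmas~\ref{lem:realize} and~\ref{lem:shift} give a CE with marginal
profit $\sigma$. If plant $r$ contributes a neutral arc with ends
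$a<b$, then $\chi_{ab}$ is orthogonal to each of its active normals.
So no output in periods $a+1,\dots,b$ equals $0$ or $\overline W_r$,
and no ramping constraint is active across either end of this
interval.

The unit plants therefore contribute no neutral arcs. Consider an arc
of the first plant. An end in $\{1,\dots,n-1\}$ must lie in $U$. If
$0\notin U$, then $w_1=0$ and so $a\ne0$. Hence $a\in U$. If
$n\notin U$, put $q=\max U\ge a$. Then $w_{q+1}$ is congruent to
$\Lambda_U(D)$ and differs from $1$, so it equals $0$ or $2$, and
$b\ne n$. Hence $b\in U$. Likewise, every neutral arc of the second
plant has both ends in $U^c$. The neutral graph is disconnected, and
Theorem~\ref{thm:graph} applies.
\end{proof}

For instance, let the plant limits be integers and let
$D_j\equiv j\epsilon\pmod1$, where $0<\epsilon<1/n$. Passing to the
complement if necessary, we may assume $n\notin U$, and then
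$\Lambda_U(D)\equiv|U|\epsilon\not\equiv0$. Such a demand never
admits two equilibrium prices.

\subsection{Random Demand}

We return to an arbitrary filtration. Let $J_i=\{j:\tau_j=s_i\}$.

\begin{definition}
The demand is \emph{diffuse} if
$\PP\bigl(\sum_{j\in J_i}u_jD_j=\xi\bigr)=0$ for every $i\ge1$, every
nonzero $u\in\R^{J_i}$ and every $\cF_{s_{i-1}}$-measurable random
variable $\xi$.
\end{definition}

This holds if the demands announced at $s_i$ have a joint density
given $\cF_{s_{i-1}}$. If $\tau_j=T_j$ for all $j$, it says that the
law of $D_j$ given $\cF_{T_{j-1}}$ has no atoms, where $T_0=0$. The
randomness may be arbitrarily small, and no independence is required.

A bounded adapted vector $z$ is \emph{tangent} to a plan $W$ if it is
almost surely orthogonal to the normals of all constraints
\eqref{eq:plant} that are active at $W$. The slack in the other
constraints need not be bounded away from zero, so $W+\epsilon z$ may
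fail to be a plan for every $\epsilon\neq0$.

\begin{lemma}\label{lem:tangent}
If $\zeta$ supports $W$ and $z$ is tangent to $W$, then
$\ip{\zeta}{z}=0$.
\end{lemma}

\begin{proof}
Write $W_{\cdot j}$ for the outputs of all plants in period $j$. We
define a plan $W^\epsilon$ period by period. Among the vectors $w$
for which $(W^\epsilon_{\cdot1},\dots,W^\epsilon_{\cdot,j-1},w)$
extends to a point of $\cW$, let $W^\epsilon_{\cdot j}$ be the one
nearest to $W_{\cdot j}+\epsilon z_{\cdot j}$. By Hoffman's bound,
one of these vectors lies within distance
$H\sum_{i<j}|W^\epsilon_{\cdot i}-W_{\cdot i}|$ of $W_{\cdot j}$.
Induction gives $|W^\epsilon-W|\le\gamma|\epsilon|$ with a
deterministic $\gamma$.

For almost every $\omega$ we have $W+\epsilon z\in\cW$ once
$|\epsilon|$ is small enough, and then $W^\epsilon=W+\epsilon z$.
Divide $\ip{\zeta}{W^\epsilon-W}\le0$ by $\epsilon$ and let
$\epsilon\to0$ from either side. Dominated convergence gives the
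claim.
\end{proof}

The next lemma is the main step. It says that the plants can follow a
change in a newly announced demand without leaving any active
constraint, provided that the demands announced later may change too.

\begin{lemma}\label{lem:key}
Let the demand be diffuse, let $W\in\cA$, and let $\tau_j>0$. There
is a vector $z$ tangent to $W$ such that, with $h=\Sigma z$,
\begin{enumerate}
\item $z_{r,j'}=0$ whenever $T_{j'}<\tau_j$;
\item $h_j=1$, and $h_{j'}=0$ for all other $j'$ with
$\tau_{j'}\le\tau_j$;
\item each $h_{j'}$ is $\cF_{\tau_{j'}}$-measurable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\K\subset\R$ be the countable field generated by the
coefficients and right-hand sides of \eqref{eq:plant}. Call a
subspace $M\subset\R^d$ \emph{rational} if $M=\ker B$ for a matrix
$B$ over $\K$. By Gaussian elimination, this is the same as $M$
having a basis in $\K^d$. Finite intersections, orthogonal
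complements and coordinate projections of rational subspaces are
therefore rational.

Write $X\sim M$ if $X\in M+\K^d$. This relation is preserved by
coordinate projections. A linear system over $\K$ that is solvable
over $\R$ is solvable over $\K$. Hence $X\sim\ker B$ holds exactly
when $BX$ has entries in $\K$. It follows that, for rational $M$ and
$M'$,
\begin{equation}\label{eq:meet}
X\sim M\ \text{ and }\ X\sim M'\quad\Longrightarrow\quad
X\sim M\cap M'.
\end{equation}

Put $X=(W,D)$, giving $W_{r,j'}$ the date $T_{j'}$ and $D_{j'}$ the
date $\tau_{j'}$. Let $X^q$ consist of the coordinates with date at
most $s_q$. It is $\cF_{s_q}$-measurable. Let $\rho_q$ be the
coordinate projection with $\rho_qX^{q+1}=X^q$. We construct, by
downward induction, rational $\cF_{s_q}$-measurable random subspaces
$M_q$, each taking finitely many values, such that
\begin{equation}\label{eq:chain}
X^q\sim M_q\quad(q\le m),\qquad
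M_q\subset\rho_qM_{q+1}\quad(q<m).
\end{equation}
Let $M_m$ consist of the pairs $(z,h)$ such that $h=\Sigma z$ and $z$
is orthogonal to the normals active at $W$. Evaluated at $X$, these
linear forms give zero or a right-hand side of \eqref{eq:plant}.
Hence $X\sim M_m$. Given $M_{q+1}$, define
\[
M_q=\bigcap\bigl\{\rho_qM:\ \PP(M_{q+1}=M\mid\cF_{s_q})>0\bigr\},
\]
where $M$ runs over the values of $M_{q+1}$. Almost surely, the value
taken by $M_{q+1}$ has positive conditional probability, which gives
the inclusion in \eqref{eq:chain}. For each $M$, the event
$\{X^q\not\sim\rho_qM\}$ belongs to $\cF_{s_q}$ and meets
$\{M_{q+1}=M\}$ in a null set. So $\PP(M_{q+1}=M\mid\cF_{s_q})$
vanishes on this event. By \eqref{eq:meet}, $X^q\sim M_q$.

Now let $\tau_j=s_i$, so that $i\ge1$. Let $M'$ be the projection of
$M_i$ that drops the output coordinates with date $s_i$. Then
$(X^{i-1},(D_{j'})_{j'\in J_i})\sim M'$. We claim that almost surely
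$(0,e_j)\in M'$, where $e_j$ is the unit vector of $\R^{J_i}$ with
index $j$. Wherever this fails, some vector $(u',u)$ over $\K$ with
$u_j\ne0$ is orthogonal to $M'$. Consequently
\[
\sum_{j'\in J_i}u_{j'}D_{j'}=\theta-u'^{\top}X^{i-1}
\quad\text{for some }\theta\in\K .
\]
For fixed $(u',u,\theta)$ this is a null event, because the demand is
diffuse. There are only countably many such triples, and the claim
follows.

Choose a preimage $y^i\in M_i$ of $(0,e_j)$, as a function of the
value of $M_i$. For $q=i,\dots,m-1$, use \eqref{eq:chain} to choose
$y^{q+1}\in M_{q+1}$ with $\rho_qy^{q+1}=y^q$, as a function of
$(y^q,M_{q+1})$. Each $y^q$ is $\cF_{s_q}$-measurable and takes
finitely many values, and its coordinates with date before $s_i$
vanish. Thus $(z,h)=y^m$ has all the required properties.
\end{proof}

\begin{lemma}\label{lem:vanish}
Let the demand be diffuse, let $W\in\cA$, and let $t\ge0$. Suppose
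that a shift $\delta$ satisfies $\ip{\delta}{\Sigma z}=0$ for every
$z$ that is tangent to $W$ and vanishes in the periods with
$T_j\le t$. Then $\E_{\tau_j}\delta_j=0$ whenever $\tau_j>t$.
\end{lemma}

\begin{proof}
We use downward induction on $\tau_j$. Take $z$ from
Lemma~\ref{lem:key} and let $A\in\cF_{\tau_j}$. By point 1 of that
lemma, $1_Az$ is adapted and vanishes up to time $t$. It is also
tangent. By point 2,
\[
0=\E[1_A\delta_j]+
\sum_{j':\ \tau_{j'}>\tau_j}\E[1_Ah_{j'}\delta_{j'}].
\]
Each term of the sum vanishes by point 3 and the induction
hypothesis. Since $A$ was arbitrary, $\E_{\tau_j}\delta_j=0$.
\end{proof}

\begin{theorem}\label{thm:random}
Let the demand be diffuse. Then all equilibrium prices agree on every
contract $(t,T_j)$ with $\tau_j>0$ and $t\le\tau_j$. In particular,
if $\tau_j=T_j$ for all $j$, then there is at most one equilibrium
price. There is exactly one if, in addition, the market is coercive
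and has relatively complete recourse.
\end{theorem}

\begin{proof}
Fix a CE $(v,\Pi)$ with plan $W$ and marginal profit $\sigma$. By
Lemmas~\ref{lem:welfare} and~\ref{lem:shift}, any other equilibrium
price has the form $\Pi^\delta$, where both $\sigma$ and
$\sigma+\delta$ support $W$. Lemma~\ref{lem:tangent} gives
$\ip{\delta}{\Sigma z}=0$ for all tangent $z$.
Lemma~\ref{lem:vanish}, applied at time $0$, gives
$\E_{\tau_j}\delta_j=0$ for $\tau_j>0$. For these $j$ we get
$\E_t\delta_j=0$ whenever $t\le\tau_j$. The last claim follows from
Theorem~\ref{thm:exist}.
\end{proof}

For a uniqueness statement that covers all plants, diffuseness cannot
be weakened once the filtration carries some information unrelated to
demand.

\begin{proposition}\label{prop:atoms}
Let $\tau_j=T_j$ and $0<\underline D\le D_j\le\overline D$ for all
$j$, with constant bounds. Suppose that for each $j$ there is an
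$\cF_{T_j}$-measurable fair coin $\eta_j\in\{-1,1\}$ that is
independent of the $\sigma$-algebra generated by $\cF_{T_{j-1}}$ and
$D_j$. If the demand is not diffuse, then some coercive market with
at most three plants and relatively complete recourse has a continuum
of equilibrium prices.
\end{proposition}

\begin{proof}
There are $j$ and an $\cF_{T_{j-1}}$-measurable $\xi$ with
$\PP(D_j=\xi)>0$. Suppose first that $j\ge2$, and put
$\epsilon=\underline D/2$. Choose a positive multiple $b$ of
$\epsilon$ such that, with $B=\{b+\epsilon\le\xi\le b+2\epsilon\}$,
the event $A=B\cap\{D_j=\xi\}$ has positive probability.

Take three plants with distinct fuels and capacities $b$,
$\overline D$ and $2\epsilon$, and any coercive $Q_k$. Let all
ramping limits equal the capacities, except that
$\Delta_3^+=\epsilon$. The second plant can take over the whole
demand at any time, so recourse is relatively complete. Put
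\[
W_{1,j}=b1_A,\qquad W_{3,j-1}=(\xi-b-\epsilon)1_B,\qquad
W_{3,j}=(\xi-b)1_A .
\]
Let the other outputs of plants 1 and 3 be zero, and let plant 2
supply the rest. Then $W\in\cA$. Define
\[
\sigma_{1,j}=\sigma_{3,j}=1_A,\qquad\sigma_{2,j}=-1_A,\qquad
\sigma_{3,j-1}=-\E_{T_{j-1}}1_A,\qquad\delta_j=\theta\eta_j1_A,
\]
where $|\theta|\le1$ and all other entries are zero. Every plan $W'$
satisfies $\E[\eta_j1_AW'_{3,j-1}]=0$, and so
\[
\ip{\sigma+\delta}{W'}=\E\Bigl[1_A\Bigl((1+\theta\eta_j)
(W'_{1,j}+W'_{3,j}-W'_{3,j-1})-(1-\theta\eta_j)W'_{2,j}\Bigr)\Bigr].
\]
On $A$, in period $j$, the plan $W$ runs plant 1 at capacity, leaves
plant 2 idle and ramps plant 3 up at its limit. Hence $\sigma+\delta$
supports $W$ for every such $\theta$. Lemmas~\ref{lem:realize}
and~\ref{lem:shift} now give a continuum of equilibrium prices.

If $j=1$, then $\xi$ is a positive constant. The same argument
applies with $b=\xi$, $A=\{D_1=\xi\}$ and no third plant.
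\end{proof}

The lemmas that exclude a second price can also exclude the first.

\begin{theorem}\label{thm:converse}
Consider a coercive market with distinct fuels and diffuse demand. A
CE exists for all adapted fuel prices if and only if the market has
relatively complete recourse.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:exist}. Suppose that the recourse
condition fails. If $\cA=\emptyset$, there is no CE. Otherwise there
are a time $t$ and a plan $\tilde W\in\cA_t$ such that
$\Theta\tilde W\notin\Theta\cA$, where $\Theta$ sets to zero the
outputs with $T_j>t$. Replacing $\tilde W$ by $\E_t\tilde W$
preserves both properties, so we may assume that $\tilde W$ is
$\cF_t$-measurable.

The set $\cA$ is convex and weakly compact. Choose $W\in\cA$
minimizing $\|\Theta(\tilde W-W)\|$, and put
$\sigma=\Theta(\tilde W-W)\ne0$. Then $\ip{\sigma}{W'-W}\le0$ for all
$W'\in\cA$. Lemma~\ref{lem:realize} gives fuel prices and a trading
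equilibrium $(v,\Pi)$ with plan $W$ and marginal profit $\sigma$. By
point 2 of Lemma~\ref{lem:shift}, $v$ minimizes $f$ over $S^0$.

Suppose that a CE exists at these fuel prices. By
Lemmas~\ref{lem:welfare} and~\ref{lem:shift}, $\sigma+\delta$
supports $W$ for some shift $\delta$. If $z$ is tangent to $W$ and
$\Theta z=0$, then $\ip{\sigma}{z}=0$, so Lemma~\ref{lem:tangent}
gives $\ip{\delta}{\Sigma z}=0$. By Lemma~\ref{lem:vanish},
$\E_{\tau_j}\delta_j=0$ for $\tau_j>t$. Now
$(\Sigma\tilde W)_j-D_j$ is zero if $\tau_j\le t$, and is
$\cF_{\tau_j}$-measurable otherwise. Therefore
$\ip{\delta}{\Sigma\tilde W-D}=0$, and
\[
\ip{\sigma+\delta}{\tilde W-W}=\|\sigma\|^2>0 .
\]
This contradicts the fact that $\sigma+\delta$ supports $W$.
\end{proof}

\begin{example}
Strict feasibility, the assumption under which existence is proved in
\cite{TH}, is not enough when demand is random. Let $n=2$,
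$\tau_1=0$ and $\tau_2=T_2$. Let $D_1=2$, let $D_2$ be uniform on
$[3,4]$, and let $\cF_{T_1}$ be trivial. A fast plant has capacity
$2$ and ramping limits $2$. A slow plant, with a different fuel, has
capacity $3$ and ramping limits $1$. Running the slow plant at
$(\frac32,\frac94)$ and supplying the rest from the fast plant
satisfies \eqref{eq:plant} with slack at least $\frac14$. But if the
slow plant is idle in the first period, the second demand cannot be
met. By Theorem~\ref{thm:converse}, for any coercive $Q_k$ there are
fuel prices at which no CE exists.
\end{example}

\begin{remark}
The proofs of Theorems~\ref{thm:exist}, \ref{thm:random}
and~\ref{thm:converse} do not use the particular form of
\eqref{eq:plant}. They apply unchanged when the outputs of each
producer are restricted to an arbitrary nonempty deterministic
polytope.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

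In the static model of \cite{TH}, existence of an equilibrium is
decided by feasibility and the absence of arbitrage, and uniqueness
of its price by the strong connectivity of the neutral graph. When a
diffuse demand is announced at delivery, there is at most one price
without any condition on the plants. Existence is then the more
demanding property: in coercive markets with distinct fuels, it holds
for all fuel prices exactly under relatively complete recourse. All
of these results take the risk operators as given. They do not cover
markets in which the players also penalize the variance of the
endogenous price process.

\end{document}
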